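# ALTERNATING ALGORITHMS FOR INCONSISTENT SPLIT EQUALITY PROBLEMS: TWO SHARP CONDITIONS ON THE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces, and let $U,T$ be the resolvents of maximal monotone operators $M,N$. Let the positive steps $\gamma_k$ be nondecreasing with limit $\gamma$, where $\gamma\max(\|A\|^2,\|B\|^2)<1$. Moudafi proved that the algorithm

$$(SCFPA)\qquad\begin{cases}x_{k+1}=U(x_k-\gamma_kA^*(Ax_k-By_k));\\ y_{k+1}=T(y_k+\gamma_kB^*(Ax_{k+1}-By_k))\end{cases}$$

converges weakly whenever $Ax=By$ for some $x\in\operatorname{Fix}U$, $y\in\operatorname{Fix}T$. We study what remains of this theorem if one assumes only that the weakly coupled problem

$$(WCP)\qquad 0\in Mx+\gamma A^*(Ax-By),\qquad 0\in Ny-\gamma B^*(Ax-By)$$

has a solution. The iterates converge weakly for all such data if and only if $\sum_k(\gamma-\gamma_k)^2<\infty$. The residuals $Ax_k-By_k$ converge for all such data if and only if $(\gamma-\gamma_k)\log k\to0$. The first condition is already necessary for proximity mappings on $\mathbb R^2$ and $\mathbb R$. The second is already necessary for affine mappings, with $H_1$ infinite-dimensional and $H_3=\mathbb R^2$, but it is not needed for proximity mappings.

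2020 *Mathematics Subject Classification.* Primary 47J25, 65K10; Secondary 47H05, 90C25.

*Key words and phrases.* Split equality problem, alternating algorithm, weak coupling, resolvent, counterexample, Fejér polynomial.

## 1. Introduction and preliminaries

The split equality problem of Moudafi [12] describes two agents who interact only through the vectors $Ax$ and $By$. Its fixed-point form asks for an element of

$$\Gamma=\{(x,y)\in\operatorname{Fix}U\times\operatorname{Fix}T:\ Ax=By\}.$$

Suppose that the problem is *consistent*, meaning $\Gamma\ne\emptyset$. Theorem 3.1 of [12] then gives three conclusions about (SCFPA), for every nondecreasing sequence of steps in the range above: the iterates converge weakly, the residuals converge strongly, and the iterates are asymptotically regular.

The applications in [12, Section 4] concern proximity mappings, resolvents of monotone operators and resolvents of equilibrium bifunctions. These mappings are all firmly nonexpansive. We work in that class, and so write $U=(I+M)^{-1}$ and $T=(I+N)^{-1}$ with $M,N$ maximal monotone. The fixed resolvent parameters of [12] are absorbed in $M$ and $N$. See [5] for the standard facts on monotone operators used below.

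One of the stated motivations in [12] is the problem

$$\min_{x,y}\Big\{f(x)+g(y)+\frac\gamma2\|Ax-By\|^2\Big\},\tag{1.1}$$

which is (WCP) for $M=\partial f$, $N=\partial g$. Here consistency requires a pair that minimizes all three terms at once. It is natural to ask whether the existence of a solution of (1.1), or of (WCP), would be enough.

To formulate the question, fix a positive nondecreasing sequence $(\gamma_k)$ with finite limit $\gamma$, and put

$$\delta_k=\gamma-\gamma_k.$$

We call the spaces and the operators $A,B,M,N$ *admissible data* if the solution set $S$ of (WCP) is nonempty and

$$\theta:=1-\gamma\max(\|A\|^2,\|B\|^2)>0.$$

Write $z=(x,y)$, $Lz=Ax-By$, $z_k=(x_k,y_k)$ and $r_k=Lz_k$. For $z,z'\in S$, monotonicity gives $\gamma\|Lz-Lz'\|^2\le0$. Hence $L$ takes a single value $\rho$ on $S$. In the consistent case, $\rho=0$ and $S=\Gamma$.

We prove the following two equivalences.

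**(I)** *The sequence $(z_k)$ converges weakly for all admissible data and all starting points if and only if $\sum_k\delta_k^2<\infty$.*

**(II)** *The sequence $(r_k)$ converges for all admissible data and all starting points if and only if $\delta_k\log k\to0$.*

The limits are a point of $S$ and the vector $\rho$, respectively. Statement (II) holds for both weak and strong convergence. We also show that the residuals can be unbounded whenever $\delta_k\log k$ is unbounded, and that asymptotic regularity can fail for certain nondecreasing steps. Thus none of the three conclusions of [12] extends to all admissible data without a further condition on the steps.

Let us recall the closest earlier results. Work on other step rules for the alternating CQ-algorithm, such as that of Yu and Wang [14], concerns the consistent problem. Without consistency, the iteration with $A=B=I$ and $\gamma_k\equiv1$ was analysed by Acker and Prestel [1] and by Bauschke, Combettes and Reich [6]. For convex functions and constant steps, (SCFPA) becomes, after renorming, the method of Attouch, Bolte, Redont and Soubeyran [2], whose convergence does not require consistency. Coupling weights that tend to infinity or to zero, relative to $f$ and $g$, are studied in [4] and [9].

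For a finite positive limit, treating the change of step as an error term in a quasi-Fejér argument [10] leads to the condition $\sum_k\delta_k<\infty$. The weaker sufficient condition in (I) is a discrete counterpart of the integral conditions of Attouch, Cabot and Czarnecki [3], and its proof is a short modification of Moudafi's. Our main contributions are the necessity in (I) and both directions of (II), for which we know of no earlier counterpart.

Section 2 proves sufficiency and Section 3 proves necessity. Section 4 returns to the special cases of [12].

## 2. Convergence of the alternating algorithm without consistency

For $0<\alpha\le\gamma$ we use the quadratic form of [12],

$$|z|_\alpha^2=\|x\|^2+\|y\|^2-\alpha\|Ax\|^2.$$

It is nonincreasing in $\alpha$ and satisfies $\theta\|z\|^2\le|z|_\alpha^2\le\|z\|^2$. We first extend the key inequality of [12] so that it compares two steps with different parameters.

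**Lemma 2.1.** *Let the data be admissible, $0<\alpha\le\gamma$ and $\varepsilon\ge0$. Suppose that one step of (SCFPA) takes $\tilde z$ to $\tilde z^+$ with parameter $\alpha$, and $z$ to $z^+$ with parameter $\alpha+\varepsilon$. Put $d=z-\tilde z=(\xi,\eta)$ and $d^+=z^+-\tilde z^+=(\xi^+,\eta^+)$. Then*

$$\begin{aligned}&|d^+|_\alpha^2+\theta\|d^+-d\|^2+\alpha\|Ld^+\|^2\\&\qquad\le|d|_\alpha^2-2\varepsilon\langle Ax^+-By,Ld^+\rangle+2\varepsilon\langle A(x^+-x),A\xi^+\rangle.\end{aligned}$$

*Proof.* Set $u=A\xi$, $v=B\eta$, $u^+=A\xi^+$ and $v^+=B\eta^+$. Monotonicity of $M$ and $N$ gives

$$\begin{aligned}\langle\xi-\xi^+,\xi^+\rangle&\ge\alpha\langle u-v,u^+\rangle+\varepsilon\langle Ax-By,u^+\rangle,\\ \langle\eta-\eta^+,\eta^+\rangle&\ge-\alpha\langle u^+-v,v^+\rangle-\varepsilon\langle Ax^+-By,v^+\rangle.\end{aligned}$$

Add these inequalities and multiply by $2$. The left side becomes $\|d\|^2-\|d^+\|^2-\|d^+-d\|^2$. On the right, the coefficient of $\alpha$ is

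$$\|u\|^2-\|u^+\|^2+\|u^+-v\|^2+\|u^+-v^+\|^2-\|u^+-u\|^2-\|v^+-v\|^2,$$

and that of $\varepsilon$ is $2\langle Ax^+-By,Ld^+\rangle-2\langle A(x^+-x),u^+\rangle$. It remains to discard $\alpha\|u^+-v\|^2$ and to use

$$\alpha\|u^+-u\|^2+\alpha\|v^+-v\|^2\le(1-\theta)\|d^+-d\|^2.\qquad\square$$

In this section $c$ denotes a constant that may depend on the data, the steps and the starting point, and may change from line to line.

**Theorem 2.2.** *Let the data be admissible, let $(z_k)$ be generated by (SCFPA), and let $z^*\in S$. Then, for all $n\geq 1$,*

$$\max_{k\le n}\|z_k-z^*\|^2+\sum_{k=1}^n\big(\|z_k-z_{k-1}\|^2+\|r_k-\rho\|^2\big)\le c\Big(1+\sum_{k<n}\delta_k^2\Big).\tag{2.1}$$

*If $\sum_k\delta_k^2<\infty$, then $(z_k)$ converges weakly to a point of $S$.*

*Proof.* The step with parameter $\gamma$ fixes $z^*$. Apply Lemma 2.1 with $z=z^+=z^*$, $\tilde z=z_k$, $\alpha=\gamma_k$ and $\varepsilon=\delta_k$. The last term vanishes, and the preceding one is at most $2\delta_k\|\rho\|\,\|r_{k+1}-\rho\|$. With $\Gamma_k=|z_k-z^*|_{\gamma_k}^2$, we obtain

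$$\Gamma_{k+1}+\theta\|z_{k+1}-z_k\|^2+\frac{\gamma_0}2\|r_{k+1}-\rho\|^2\le\Gamma_k+\frac{2\|\rho\|^2}{\gamma_0}\delta_k^2.\tag{2.2}$$

Summation gives (2.1).

Now suppose that $\sum_k\delta_k^2<\infty$. Then $(z_k)$ is bounded, $z_{k+1}-z_k\to0$, $r_k\to\rho$, and $(\Gamma_k)$ converges. Since $\gamma_k\to\gamma$, the sequence $|z_k-z^*|_\gamma$ converges too, for every $z^*\in S$.

Let $\bar z$ be a weak cluster point of $(z_k)$. Then $L\bar z=\rho$. The graphs of $M$ and $N$ are sequentially weakly-strongly closed, and

$$\begin{aligned}x_k-x_{k+1}-\gamma_kA^*r_k&\in Mx_{k+1},\\ y_k-y_{k+1}+\gamma_kB^*(Ax_{k+1}-By_k)&\in Ny_{k+1}.\end{aligned}$$

Hence $-\gamma A^*\rho\in M\bar x$ and $\gamma B^*\rho\in N\bar y$, so $\bar z\in S$. Opial's lemma, in the equivalent Hilbert norm $|\cdot|_\gamma$, finishes the proof. $\square$

If $\sum_k\delta_k^2=\infty$, estimate (2.1) controls the residuals only on average. To control each residual, we compare the orbit with all its shifts in time. The last term of Lemma 2.1 then no longer vanishes. We estimate it by L. C. Young's argument of removing partition points [13].

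**Lemma 2.3.** *Let $0<b-a\le h$, and let $u_k,v_k$, $a\le k\le b$, be vectors in a Hilbert space. Assume that $\|u_i-u_j\|$ and $\|v_i-v_j\|$ are at most $\kappa\sqrt{|i-j|}$, and that $\|v_b\|\le\kappa\sqrt h$. Then*

$$\Big|\sum_{k=a}^{b-1}\langle u_{k+1}-u_k,v_{k+1}\rangle\Big|\le\kappa^2h(2+\log h).$$

*Proof.* To a partition $a=k_0<\dots<k_m=b$ associate the sum $\sum_i\langle u_{k_i}-u_{k_{i-1}},v_{k_i}\rangle$. If $m\ge2$, some interior point $k_i$ satisfies $k_{i+1}-k_{i-1}\le2h/(m-1)$. Removing it changes the sum by

$$|\langle u_{k_i}-u_{k_{i-1}},v_{k_{i+1}}-v_{k_i}\rangle|\le\frac{\kappa^2h}{m-1}.$$

Start from the finest partition and remove all interior points in this way. The total change is at most $\kappa^2h(1+\log h)$, and the remaining term satisfies $|\langle u_b-u_a,v_b\rangle|\le\kappa^2h$. $\square$

**Theorem 2.4.** *Let the data be admissible and let $(z_k)$ be generated by (SCFPA). If $\delta_k\log k\to0$, then $Ax_k-By_k\to\rho$ strongly and $\|z_{k+1}-z_k\|=o(1/\log k)$.*

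*Proof.* Define

$$\omega_m=\max_{0\le k<m}\frac{\|z_m-z_k\|}{\sqrt{m-k}},\qquad Z_n=1+\max_{1\le m\le n}\big(\omega_m\log m+\|r_m\|\big),\qquad\beta_n=\frac{Z_n}{\log n}.$$

We shall prove that

$$\omega_n\log n+\|r_n-\rho\|=o(Z_n).\tag{2.3}$$

This suffices. Indeed, $(Z_n)$ is nondecreasing, so (2.3) gives an index $n_0$ such that $Z_n\le\max(Z_{n_0},\,1+\|\rho\|+Z_n/2)$ for all $n$. Thus $(Z_n)$ is bounded, and both assertions follow from (2.3).

From now on $n$ is large. Constants $c$ do not depend on any index, and $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in the other indices. By the definition of $\beta_n$,

$$\|z_i-z_j\|\le4\beta_n\sqrt{|i-j|}\qquad(n^{1/4}\le i,j\le n).\tag{2.4}$$

Splitting the sum at $\sqrt m$ shows that $1+\sum_{k<m}\delta_k^2=o(m/\log^2m)$ as $m\to\infty$. Since $\beta_n\ge1/\log n$, estimate (2.1) gives

$$\max_{k\le m}\|z_k-z^*\|^2+\sum_{k=1}^m\|r_k-\rho\|^2\le o(1)\,m\beta_n^2\qquad(m\ge n^{1/4}).\tag{2.5}$$

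*Step 1: comparison with a shifted orbit.* Let $h\ge1$ and $n^{1/4}\le a\le b\le n-h$, and put $d_k=z_{k+h}-z_k$. We claim that

$$\|d_b\|^2+\sum_{k=a}^{b-1}\big(\|d_{k+1}-d_k\|^2+\|Ld_{k+1}\|^2\big)\le c\|d_a\|^2+o(1)\,h\beta_n^2.\tag{2.6}$$

For $a\le k<b$, apply Lemma 2.1 with $z=z_{k+h}$, $\tilde z=z_k$, $\alpha=\gamma_k$ and $\varepsilon=\varepsilon_k:=\gamma_{k+h}-\gamma_k$. By (2.4),

$$\|Ax_{k+h+1}-By_{k+h}\|\le\|r_{k+h}\|+4\|A\|\beta_n\le cZ_n.$$

Therefore

$$|d_{k+1}|_{\gamma_{k+1}}^2+\theta\|d_{k+1}-d_k\|^2+\frac{\gamma_0}2\|Ld_{k+1}\|^2\le|d_k|_{\gamma_k}^2+cZ_n^2\varepsilon_k^2+2\varepsilon_kt_k,\tag{2.7}$$

where $t_k=\langle u_{k+1}-u_k,v_{k+1}\rangle$, $u_k=Ax_{k+h}$ and $v_k=A(x_{k+h}-x_k)$.

We have $\varepsilon_k\le\delta_a$, $\sum_{k\ge a}\varepsilon_k\le h\delta_a$ and $\delta_a\log n=o(1)$. Hence

$$Z_n^2\sum_{k=a}^{b-1}\varepsilon_k^2\le(\delta_a\log n)^2h\beta_n^2=o(1)\,h\beta_n^2.$$

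For the last term of (2.7), exchange the order of summation:

$$\sum_{k=a}^{b-1}\varepsilon_kt_k=\sum_{j\ge a}(\gamma_{j+1}-\gamma_j)\sum_{\substack{a\le k<b\\ j-h<k\le j}}t_k.$$

Each inner sum has at most $h$ consecutive terms. By (2.4), Lemma 2.3 applies to it with $\kappa=8\|A\|\beta_n$. The whole expression is thus bounded in absolute value by $c\,\delta_a(2+\log n)h\beta_n^2=o(1)\,h\beta_n^2$. Summing (2.7) proves (2.6).

*Step 2: choice of the initial index.* We claim that for each $1\le h\le n/2$ there is an integer $a\in[n^{1/4},n/2]$ with

$$\|z_{a+h}-z_a\|^2\le o(1)\,h\beta_n^2.\tag{2.8}$$

If $h\ge n^{1/4}$, take $a=h$ and use (2.5) with $m=2h$.

For smaller $h$, put $\Delta_k=z_{k+1}-z_k$. By (2.4) and by (2.6) with shift $1$,

$$\sum_{n/4\le k\le n/2}\|\Delta_{k+1}-\Delta_k\|^2\le c\beta_n^2.$$

Let $m=\lceil n^{1/3}\rceil$. The interval $[n/4,n/2]$ contains at least $n/(5m)$ disjoint blocks of $m$ consecutive integers. One of them, say $\{a,\dots,a+m-1\}$, contributes at most $c\beta_n^2m/n$ to the sum. By the Cauchy–Schwarz inequality, any two vectors $\Delta_k$ in this block differ by at most $c\beta_nm/\sqrt n$. Their mean is $(z_{a+m}-z_a)/m$, whose norm is at most $4\beta_n/\sqrt m$. So $\|\Delta_k\|\le c\beta_nn^{-1/6}$ throughout the block. For $h<n^{1/4}$ this yields

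$$\|z_{a+h}-z_a\|^2\le ch^2n^{-1/3}\beta_n^2\le cn^{-1/12}h\beta_n^2,$$

which proves (2.8).

*Step 3: summation over dyadic scales.* Use this index $a$ in (2.6), with $b=n-h$. For all $1\le h\le n/2$ we get

$$\|z_n-z_{n-h}\|^2+\sum_{n/2<k\le n-h}\|r_{k+h}-r_k\|^2\le o(1)\,h\beta_n^2.\tag{2.9}$$

For $n/2<h\le n$, the same bound on $\|z_n-z_{n-h}\|^2$ follows from (2.5). Consequently $\omega_n=o(\beta_n)$, that is, $\omega_n\log n=o(Z_n)$.

Finally, let $\bar r_h=h^{-1}\sum_{n-h<k\le n}r_k$, so that $\bar r_1=r_n$. For $h\le n/4$, the Cauchy–Schwarz inequality and (2.9) give

$$\|\bar r_h-\bar r_{2h}\|=\frac1{2h}\Big\|\sum_{n-2h<k\le n-h}(r_{k+h}-r_k)\Big\|\le o(1)\,\beta_n.$$

Let $2^J$ be the power of two in $(n/4,n/2]$. By (2.5) with $m=n$, we also have $\|\bar r_{2^J}-\rho\|\le o(1)\beta_n$. Adding the estimates for $h=1,2,\dots,2^{J-1}$, we find

$$\|r_n-\rho\|\le o(1)(J+1)\beta_n=o(Z_n).$$

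This proves (2.3). $\square$

## 3. From sufficient to necessary conditions

Replacing $(A,B,\gamma_k)$ by $(tA,tB,\gamma_k/t^2)$, with $t>0$, changes neither the iterates nor the set $S$. In the proofs of this section we therefore assume $\gamma=1/2$, and we construct data with $\|A\|=\|B\|=1$. In every example $H_2=\mathbb R$, $y_0=-1$, and $N=\partial g$, where $g$ is the indicator function of $\{-1\}$. Thus $T\equiv-1$ and $y_k=-1$ for all $k$.

We begin with the iterates. Part (b) below uses an oscillating family of minimizers, a device also found in the counterexamples of [7, 11].

**Theorem 3.1.** *Let $(\gamma_k)$ be positive and nondecreasing with finite limit $\gamma$, and suppose that $\sum_k\delta_k^2=\infty$. Each of the following occurs for some admissible data with $H_1=\mathbb R^2$, $H_2=H_3=\mathbb R$, proximity mappings $U,T$, and a starting point in $S$.*

(a) *We have $\|x_k\|\to\infty$. The data and the starting point depend only on $\gamma$.*

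(b) *The iterates are bounded, $S$ is a nondegenerate compact segment, and every point of $S$ is a cluster point of $(z_k)$.*

*Proof.* Write $x=(p,w)$, and take $Ax=p$, $B=I$ and $M=\partial f$, where $f(p,w)=f_0(p,w)-p/2$. The convex function $f_0$ will be nonnegative and will vanish on the part of its domain where $p=0$. For $y=-1$ the objective (1.1) equals $f_0(p,w)+(p^2+1)/4$. Hence

$$S=\{((0,w),-1):\ (0,w)\in\operatorname{dom}f_0\},$$

and the algorithm reads

$$(p_{k+1},w_{k+1})=\operatorname{prox}_{f_0}\big((1-\gamma_k)p_k+\delta_k,\ w_k\big).\tag{3.1}$$

(a) Let $f_0(p,w)=p^2/(2w)$ for $w\ge1$ and $f_0=+\infty$ otherwise. This function is convex and lower semicontinuous. Start at $(0,1)$. The optimality conditions for (3.1) imply

$$\Big(1+\frac1{w_{k+1}}\Big)p_{k+1}=(1-\gamma_k)p_k+\delta_k,\qquad w_{k+1}-w_k\ge\frac{p_{k+1}^2}{2w_{k+1}^2}.$$

By induction $p_{k+1}\ge\delta_k/2$, and $(w_k)$ is nondecreasing. Therefore

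$$w_n^3\ge\sum_{k<n}w_{k+1}^2(w_{k+1}-w_k)\ge\frac18\sum_{k<n}\delta_k^2\longrightarrow\infty.$$

(b) Let $\sigma(p)=\chi(\log p)$, where $\chi\in C^2(\mathbb R)$ satisfies $|\chi|,|\chi'|,|\chi''|\le1$ and will be chosen below. Then $|p\sigma'|\le1$ and $|p^2\sigma''|\le2$. On $[0,1]\times[-1,1]$ define

$$f_0(p,w)=p^2+\frac{p^2}{20}\Big(\frac{w^2}2-\sigma(p)w\Big),\qquad f_0(0,w)=0,$$

and put $f_0=+\infty$ elsewhere. On the rectangle, $f_0$ is nonnegative and continuously differentiable. For $p>0$ we have

$$p\le\partial_pf_0\le3p,\qquad\partial_{pp}f_0\ge\frac85,\qquad|\partial_{pw}f_0|\le\frac p4,\qquad\partial_{ww}f_0=\frac{p^2}{20}.$$

The Hessian is thus positive definite for $p>0$, and $f_0$ is convex.

Start at $(0,0)$, and note that $0<\delta_k<1/2$ for all $k$. If $0\le p_k\le1/2$, the number $\pi_k=(1-\gamma_k)p_k+\delta_k$ lies in $(0,1)$. The constraints on $p$ in (3.1) are then inactive, and $\pi_k/4\le p_{k+1}\le\pi_k/2\le 1/2$. By induction,

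$$\delta_k/4\le p_{k+1}\le\bar p_{k+1},\qquad\text{where }\bar p_0=0,\quad\bar p_{k+1}=(\bar p_k+\delta_k)/2.$$

These bounds do not depend on $\chi$, and $\bar p_k\to0$. Minimization in $w$ gives a convex combination of $w_k$ and $\sigma(p_{k+1})$, namely

$$w_{k+1}-\sigma(p_{k+1})=\frac{w_k-\sigma(p_{k+1})}{1+p_{k+1}^2/20}.\tag{3.2}$$

Choose integers $a_1<b_1<a_2<b_2<\cdots$ with $\sum_{a_j\le k<b_j}\delta_k^2\ge j$, and put

$$I_j=\Big[\delta_{b_j}/4,\ \sup_{k>a_j}\bar p_k\Big].$$

By taking each $a_{j+1}$ large enough, we can make the ratio $\min I_j/\max I_{j+1}$ as large as we wish. We can then choose $\chi$, within the stated bounds, so that $\sigma=(-1)^j$ on $I_j$.

For $a_j\le k<b_j$ we have $p_{k+1}\in I_j$, so (3.2) gives

$$|w_{b_j}-(-1)^j|\le\frac2{1+j/320}.$$

Since $p_k\to0$ and $w_{k+1}-w_k\to0$, every point of $\{0\}\times[-1,1]$ is a cluster point of $(x_k)$. $\square$

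Theorems 2.2 and 3.1 establish (I).

We now turn to the residuals. In the next example, one component of $x_k$ stores the history of $(\delta_k)$ in a sequence space. A second component reads this history through the Taylor coefficients of a bounded analytic function. A renorming in the spirit of de Branges and Rovnyak [8] makes the resulting operator monotone. The analytic function is built from truncated Fejér polynomials, which are familiar from the construction of divergent Fourier series [15, Chapter VIII].

**Theorem 3.2.** *Let $(\gamma_k)$ be positive and nondecreasing with finite limit $\gamma$. In each case below, the stated behaviour occurs for some starting point and some admissible data such that $H_1$ is separable and infinite-dimensional, $H_2=\mathbb R$, $H_3=\mathbb R^2$, the mappings $U,T$ are affine, and (WCP) has a unique solution.*

(a) *If $\delta_k\log k\not\to0$, the sequence $(Ax_k-By_k)$ does not converge.*

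(b) *If $(\delta_k\log k)$ is unbounded, the sequence $(Ax_k-By_k)$ is unbounded.*

(c) *If $(\gamma_k-\gamma_{k-1})\delta_{k-1}\log k\not\to0$, then $\|x_{k+1}-x_k\|\not\to0$.*

*Proof. Step 1: the data.* Let $G(\zeta)=\sum_{m\ge1}G_m\zeta^m$ have real coefficients and satisfy $|G|\le1/2$ in the open unit disc. For a real sequence $w=(w(1),w(2),\dots)\in\ell^2$, put

$$[G,w]=\sum_{m\ge1}G_mw(m),\qquad(Ww)(j)=\sum_{m\ge1}G_mw(j+m)\quad(j\ge1).$$

The operator $W$ is the adjoint of multiplication by $G$ on the Hardy space $H^2$, so $\|W\|\le1/2$. Hence

$$\|w\|_G^2=\|w\|_2^2-\|Ww\|_2^2$$

defines an equivalent Hilbert norm on $\ell^2$. If $w'=(p,w(1),w(2),\dots)$, then $Ww'=([G,w],(Ww)(1),(Ww)(2),\dots)$. Consequently

$$\|w'\|_G^2+[G,w]^2=p^2+\|w\|_G^2.$$

On $H_1=\mathbb R\times(\ell^2,\|\cdot\|_G)\times\mathbb R$, the linear operator

$$R(p,w,q)=(0,w',[G,w])$$

therefore has norm at most $1$. Define

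$$Mx=x-Rx-(\tfrac12,0,0),\qquad A(p,w,q)=(p,q),\qquad By=(y,0).$$

The operator $M$ is affine, continuous and monotone, hence maximal monotone. The pair $x=0$, $y=-1$ solves (WCP), and $\rho=(1,0)$. Any solution therefore has $p=q=0$ and $x=Rx$, which forces $w=0$. Thus the data are admissible and the solution is unique.

*Step 2: the orbit.* Start at $x_0=(1,0,0)$. With the convention $w_k(0)=p_k$, the algorithm becomes

$$2p_{k+1}=(1-\gamma_k)p_k+\delta_k,\tag{3.3}$$

$$2w_{k+1}(m)=w_k(m)+w_{k+1}(m-1)\qquad(m\ge1),\tag{3.4}$$

$$2q_{k+1}=(1-\gamma_k)q_k+[G,w_{k+1}],\tag{3.5}$$

and $r_k-\rho=(p_k,q_k)$. Observe that $p_k$ and $w_k$ do not depend on $G$.

We have $p_1\le p_0$, and both $1-\gamma_k$ and $\delta_k$ are nonincreasing. It follows from (3.3) that $(p_k)$ is nonincreasing and that

$$\delta_{k-1}/2\le p_k\le1\qquad(k\ge1).$$

Iterating (3.4) in $k$ gives $w_k(m)=\sum_{j=0}^{k-1}2^{-j-1}w_{k-j}(m-1)$. Let $X_m$ be a sum of $m$ independent random variables, each taking the value $j\ge0$ with probability $2^{-j-1}$. Then $X_m$ has mean $m$ and variance $2m$, and induction on $m$ shows that

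$$w_k(m)=\sum_{j=0}^{k-1}\mathbb P(X_m=j)\,p_{k-j}.$$

In particular, $p_k\mathbb P(X_m<k)\le w_k(m)\le\mathbb P(X_m<k)$. For $0<l<k$, Chebyshev's inequality yields

$$w_k(k-l)-w_k(k+l)\ge p_k-\frac{2(k-l)}{l^2}-\frac{2(k+l)}{l^2}=p_k-\frac{4k}{l^2}.\tag{3.6}$$

*Step 3: the choice of $G$.* Put $\tau_k=\delta_{k-1}\log k$, and let $K$ be any infinite set of indices with $\inf_{k\in K}\tau_k>0$. We shall find $G$ as in Step 1 and $c_0>0$ such that

$$|[G,w_k]|\ge c_0\tau_k\quad\text{for infinitely many }k\in K.\tag{3.7}$$

Consider the polynomials

$$F_k(\zeta)=\sum_{k^{2/3}<l<k}\frac{\zeta^{k-l}-\zeta^{k+l}}l,$$

which vanish at $0$. By (3.6), for all sufficiently large $k\in K$,

$$[F_k,w_k]\ge p_k\Big(\frac13\log k-O(1)\Big)-O(k^{-1/3})\ge\frac{\tau_k}{10}.\tag{3.8}$$

There is an absolute constant $C$ such that, for $0<|t|\le\pi$,

$$|F_k(e^{it})|=2\Big|\sum_{k^{2/3}<l<k}\frac{\sin lt}l\Big|\le C\min\Big(1,\ k|t|,\ \frac1{k^{2/3}|t|}\Big).\tag{3.9}$$

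The first bound is the classical uniform boundedness of the partial sums of $\sum_l l^{-1}\sin lt$; see [15]. The second follows from $|\sin lt|\le l|t|$, and the third from Abel summation.

Choose $k_1<k_2<\cdots$ in $K$ satisfying (3.8) and $k_{j+1}^{2/3}\ge2k_j$. For a given $t$, at most one interval $[k_j^{2/3},k_j]$ contains $1/|t|$. Use the first bound of (3.9) for that index, the second for the intervals to the left of $1/|t|$, and the third for those to the right. Comparison with geometric series gives

$$\sum_j|F_{k_j}(e^{it})|\le5C.$$

Moreover $\|F_k\|_{H^2}=O(k^{-1/3})$. For any signs $s_j=\pm1$, the series

$$G=\frac1{10C}\sum_js_jF_{k_j}$$

therefore converges absolutely in $H^2$. The maximum principle, applied to its partial sums, gives $|G|\le1/2$ in the disc.

Choose the signs independently and uniformly at random. By (3.8), reversing $s_j$ changes $[G,w_{k_j}]$ by at least $\tau_{k_j}/(50C)$ in absolute value. Thus each event

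$$|[G,w_{k_j}]|\ge\frac{\tau_{k_j}}{100C}$$

has probability at least $1/2$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $1/2$. This proves (3.7).

*Step 4: the three cases.* By (3.5),

$$|[G,w_k]|\le2|q_k|+|q_{k-1}|.\tag{3.10}$$

In case (a), a set $K$ as above exists because $\tau_k\ge\delta_k\log k$. By (3.7) and (3.10), $q_k\not\to0$, so $r_k\not\to\rho$. On the other hand, (2.1) shows that the Cesàro means of $\|r_k-\rho\|^2$ tend to zero. Hence $(r_k)$ has no limit.

In case (b), choose $K$ so that $\tau_k\to\infty$ along $K$. Then (3.7) and (3.10) show that $(q_k)$ is unbounded.

In case (c), choose $K$ so that $\inf_{k\in K}(\gamma_k-\gamma_{k-1})\tau_k>0$. Then $\inf_{k\in K}\tau_k>0$ as well. Suppose that $x_{k+1}-x_k\to0$. Equation (3.5), used at two consecutive indices, gives

$$[G,w_{k+1}]=(1+\gamma_k)q_k+o(1),\qquad[G,w_k]=(1+\gamma_{k-1})q_k+o(1).$$

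The difference of the left sides tends to zero, so $(\gamma_k-\gamma_{k-1})q_k\to0$. It follows that $(\gamma_k-\gamma_{k-1})[G,w_k]\to0$, contrary to (3.7). $\square$

Theorems 2.4 and 3.2(a) establish (II). The hypothesis of (c) holds, for instance, if $\delta_0>0$ and $\delta_k$ is halved at the indices $k=2^{4^j}$ and is constant in between. For these steps, the example constructed in case (c) has iterates that neither converge weakly nor are asymptotically regular, and its residuals are unbounded.

## 4. Special cases

We now examine which of the two conditions is needed in each setting of [12].

### 4.1. Convex minimization

Theorem 3.1 shows that (I) remains an equivalence when restricted to proximity mappings. In this class, however, the logarithmic condition can be dropped.

**Theorem 4.1.** *Let the data be admissible, with $M=\partial f$ and $N=\partial g$ for proper lower semicontinuous convex functions $f,g$. For every positive nondecreasing sequence $\gamma_k\to\gamma$, the iterates of (SCFPA) form a minimizing sequence for (1.1), $\|r_k-\rho\|\to0$, and $\|z_{k+1}-z_k\|\to0$.*

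*Proof.* Fix $z^*\in S$ and put

$$D(z)=f(x)+g(y)-f(x^*)-g(y^*)+\gamma\langle\rho,Lz-\rho\rangle.$$

Since $-\gamma L^*\rho$ is a subgradient of $(x,y)\mapsto f(x)+g(y)$ at $z^*$, we have $D\ge0$. In the derivation of (2.2), replace monotonicity by the subgradient inequality at $z_{k+1}$. This adds $2D(z_{k+1})$ to the left side of (2.2). Hence

$$\sum_{k=1}^n\big(D(z_k)+\|r_k-\rho\|^2\big)=o(n).\tag{4.1}$$

Let $\rho_k=\gamma\rho/\gamma_k$ and

$$E_k(z)=\frac2{\gamma_k}D(z)+\|Lz-\rho_k\|^2.$$

Up to an additive constant, $E_k(z)$ equals $2(f(x)+g(y))/\gamma_k+\|Lz\|^2$. For $k\ge1$, the subgradient inequality at $x_{k+1}$ and the bound $\gamma_k\|A\|^2\le1$ give

$$f(x_{k+1})+\frac{\gamma_k}2\|Ax_{k+1}-By_k\|^2+\frac12\|x_{k+1}-x_k\|^2\le f(x_k)+\frac{\gamma_k}2\|r_k\|^2.$$

Adding the corresponding inequality for $g$, we obtain

$$E_k(z_{k+1})+\frac1{\gamma_k}\|z_{k+1}-z_k\|^2\le E_k(z_k).\tag{4.2}$$

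Put $e_k=E_k(z_k)^{1/2}$. Since $\gamma_{k+1}\ge\gamma_k$, the triangle inequality and (4.2) imply

$$e_{k+1}\le e_k+\|\rho_{k+1}-\rho_k\|.$$

The last terms are summable, so $(e_k)$ converges. By (4.1), its limit is zero. Thus $D(z_k)\to0$ and $r_k\to\rho$, and (4.2) gives asymptotic regularity. Finally, the objective (1.1) at $z_k$ exceeds its minimum by $D(z_k)+\frac\gamma2\|r_k-\rho\|^2$, which tends to zero. $\square$

### 4.2. Convex feasibility

Let $U=P_C$ and $T=P_Q$ for nonempty closed convex sets $C,Q$. Then $S$ is the set of minimizers of $\|Ax-By\|$ on $C\times Q$, and its points are fixed by the step with any positive parameter. Lemma 2.1 with $\varepsilon=0$ gives (2.2) without its last term. If the data are admissible, the proof of Theorem 2.2 therefore yields weak convergence, asymptotic regularity and $r_k\to\rho$, with no condition on the decay of $(\delta_k)$.

### 4.3. Null-point and equilibrium problems

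Null-point problems are the general setting of (I) and (II). The same two conditions are exact for the resolvents of the bifunctions in [12, Section 4.3]. They are sufficient because these resolvents are firmly nonexpansive.

For necessity, note that the mapping $U$ of Theorem 3.1 is the resolvent of $F(x,x')=f(x')-f(x)$ on the closed convex set $\operatorname{dom}f$. The mapping $U$ of Theorem 3.2 is the resolvent of $F(x,x')=\langle Mx,x'-x\rangle$ on $H_1$. In both cases $T$ is the resolvent of the zero bifunction on $\{-1\}$. These bifunctions are continuous, monotone, convex in the second variable and zero on the diagonal, so they satisfy conditions (A1)–(A4) of [12].

To summarize, for firmly nonexpansive mappings the consistency assumption of [12] can be replaced by solvability of (WCP), provided that the steps approach their limit fast enough. Square summability of $\gamma-\gamma_k$ is exactly what guarantees weak convergence of the iterates. The rate $\gamma-\gamma_k=o(1/\log k)$ is exactly what guarantees convergence of the residuals. We do not know whether the second condition remains necessary when all three spaces are finite-dimensional.
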